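\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\bits}{\{0,1\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\title{A Short Proof that Monotone DNF Is Not Evolvable\\
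under the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Foroughmand-Araabi and Goliaei that
monotone DNF formulas are neither efficiently learnable from statistical
queries nor evolvable under the uniform distribution. There are distributions
on $n$-variable monotone DNFs with $n^{o(1)}$ terms on which a successful
learner with $Q$ queries of tolerance $\tau$ needs $Q\tau^{-2}=n^{\omega(1)}$.
The original theorem concerns loss $1/100$; our proof works at every constant
loss below $1/2$. We keep the plan of hiding copies of a rare gate on random
blocks of variables. The gate comes from a random DNF whose acceptance
probability has a closed form, and the hiding follows from Parseval's identity.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

In Valiant's model of \emph{evolvability}~\cite{Val09}, a hypothesis improves by
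mutation and selection, and selection sees only an estimate of each candidate's
correlation with the target. Feldman~\cite{Fel08} showed that this model has
the power of learning from \emph{correlational statistical queries} (CSQs), a
special case of the statistical queries of Kearns~\cite{Kea98}. General DNF
formulas are hard to learn from such queries under the uniform distribution
because they can express many parities~\cite{BFJ+94}. For monotone formulas,
Feldman, Lee, and Servedio~\cite{FLS11} obtained lower bounds at depths $3$ and
$4$ and left depth $2$ open.

Foroughmand-Araabi and Goliaei~\cite{FG26} recently settled depth $2$. Their
target is a disjunction of copies of a rarely satisfied monotone DNF, the
\emph{gate}, on hidden blocks of variables. The blocks are hard to find because
the rejecting inputs of the gate look like a product distribution on every
small set of coordinates. Most of their work goes into building this gate. To
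our knowledge, theirs is the only earlier proof.

In this paper we follow the same plan, with a simpler gate and a simpler
analysis of the hidden blocks. No result of~\cite{FG26} is assumed.
\Cref{sec:overview} says which ideas are borrowed and which steps are replaced.

\subsection{The statistical-query lower bound}

Inner products and norms of functions on $\bits^n$ refer to the uniform
distribution. A \emph{term} is a conjunction of unnegated variables, and a
\emph{monotone DNF} $F$ is a disjunction of terms. Its \emph{canonical terms}
are its minterms. They occur in every monotone DNF for $F$, so it suffices to
count the terms of any one such formula. The label is $f=2F-1$.

A CSQ consists of a function $\phi:\bits^n\to[-1,1]$ and a positive tolerance.
An answer is \emph{legal} if it is within that tolerance of $\ip{\phi}{f}$.
Learners are adaptive and randomized, have unlimited computation, and may draw
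independent unlabeled examples. They may output any $r:\bits^n\to[-1,1]$, whose
\emph{loss} is
\[
 \err(r,f)=\frac{1-\ip{r}{f}}{2}.
\]

\begin{theorem}[CSQ lower bound]\label{thm:main}
There are $s_n=n^{o(1)}$ and, for all large $n$, distributions $\Pi_n$ on
$n$-variable monotone DNFs with at most $s_n$ canonical terms such that the
following holds for each fixed $\eps\in(0,1/2)$. Suppose that, against every
legal oracle, a learner makes at most $Q_n$ CSQs of tolerance at least $\tau_n$
and has loss at most $\eps$ with probability at least $2/3$ over its own
randomness and a target drawn from $\Pi_n$. Then
\[
 Q_n\tau_n^{-2}=n^{\omega(1)}.
\]
In particular, $s$-term monotone DNFs cannot be learned to loss $\eps$ with
query count and inverse tolerance polynomial in $n$ and $s$.
\end{theorem}

A learner that succeeds on each target also succeeds on average, so the case
$\eps=1/100$ gives all of~\cite[Theorem~1.1]{FG26}. The two corollaries drawn
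there follow in the same way.

\begin{corollary}\label[corollary]{cor:sq}
\Cref{thm:main} remains true for general statistical queries, which estimate
$\E_x\Psi(x,f(x))$ for a function $\Psi:\bits^n\times\{-1,1\}\to[-1,1]$.
\end{corollary}
\begin{proof}
Write $\Psi(x,y)=\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. The mean of
$\phi_0$ does not depend on the target, so the CSQ $\phi_1$ simulates $\Psi$ at
the same tolerance.
\end{proof}

\subsection{Consequence for evolvability}

\begin{corollary}\label[corollary]{cor:evolvability}
Monotone DNF is not evolvable, in the sense of~\cite{Val09}, under the uniform
distribution.
\end{corollary}
\begin{proof}
By~\cite[Theorem~4.1]{Fel08}, evolvability under a distribution implies
learnability under that distribution from polynomially many CSQs of
inverse-polynomial tolerance. \Cref{thm:main} excludes such a learner.
\end{proof}

\section{Proof overview}\label{sec:overview}

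Put $\chi_i(x)=2x_i-1$, $\chi_S=\prod_{i\in S}\chi_i$, and
$\wh H(S)=\ip{H}{\chi_S}$. We fix a large integer $c$, let an integer $w$ tend
to infinity, and set
\[
 t=c^2,\qquad m=w^3.
\]
Asymptotic notation may depend on $c$, except in \cref{sec:mixtures}.

We build a gate $G$ on $m$ variables, with mean $e^{-w+o(w)}$ and about
$e^{4cw}$ terms, such that $1-G$ has the Fourier coefficients of a product
function through degree $t$. Placing about $e^w$ copies on random blocks forces
$Q\tau^{-2}\ge e^{tw-o(w)}$. The theorem follows because $t/c$ can be made
arbitrarily large. This reduction occupies
\cref{sec:reference,sec:shuffle,sec:combining}.

To first order, the product condition says that $\wh G(S)=0$ for
$2\le|S|\le t$. A single term has nonnegative Fourier coefficients, so some
source of cancellation is needed. The conjunction of a random term with a
suitable random DNF accepts $x$ with probability proportional to a translate of
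\[
 g(y)=\frac{e^y}{1+e^{-cy}},
\]
evaluated at the rescaled Hamming weight of $x$. Positive combinations of
translates of $g$ can have arbitrary derivatives of orders $2,\ldots,t$
(\cref{sec:mixtures}). From this we get random DNFs that move any one of the
relevant Fourier coefficients in either direction, and fix the others in
expectation (\cref{sec:steering}). The gate is a disjunction of many samples of
these DNFs, in proportions supplied by Brouwer's theorem (\cref{sec:matching}).

From~\cite{FG26} we take the rare gates, the product condition, the random
blocks, and the conjunction of a term with a random DNF. The use of Markov's
polynomial inequality, of binary thresholds, and of a topological argument also
comes from there. The following steps are different.
\begin{itemize}
\item The Fourier support of the target shows directly that the blocks are
hidden. This replaces the covariance operator, factorial moments, and
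Bonferroni inequalities of~\cite[Section~4]{FG26}.
\item One separation argument replaces the Gamma integrals, tail correction,
moment perturbation, and discretization of~\cite[Section~6]{FG26}.
\item Our terms include each variable independently, and the number of terms is
geometric. The acceptance probability is then an identity, and the Gaussian
limits and derandomized templates of~\cite[Section~7]{FG26} are not needed.
\item Reweighting one random term isolates a single Fourier coefficient, so all
the moment equations have the same diagonal form. This removes the threshold
groups, the hierarchy of constants, and the two families of residuals
of~\cite[Section~8]{FG26}. Letting the gate be fractional at a few points
removes the selector variables and the grid.
\end{itemize}
Random monotone DNFs with a threshold-like profile go back to
Talagrand~\cite{Tal96}; see also~\cite{OW07}. Hiding a moment-matching function
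on a random set of coordinates is a known route to statistical-query lower
bounds~\cite{DFT+15,DKS22}.

Besides elementary probability and convexity, we use three classical results.
\emph{Markov's polynomial inequality} says that
$\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$ for a real polynomial $P$ of degree at
most $k$. \emph{Doob's inequality} gives
$\E\max_k(X_1+\cdots+X_k)^2\le4\sum_i\E X_i^2$ for independent centered $X_i$.
\emph{Brouwer's theorem} says that a continuous map of $[-1,1]^d$ into itself
has a fixed point.

\section{From a reference function to SQ hardness}\label{sec:reference}

We use the standard adversary argument~\cite{Kea98,BFJ+94}, in a form close
to~\cite[Lemma~3.1]{FG26}.

\begin{lemma}\label[lemma]{lem:reference}
Let $f:\bits^n\to\{-1,1\}$ be random, and let $\bar f:\bits^n\to\R$ be a fixed
function with $\Delta:=1-2\eps-\norm{\bar f}_2>0$ and
\begin{equation}\label{eq:reference}
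 \E_f\ip{\phi}{f-\bar f}^2\le\kappa
 \qquad\text{for all }\phi:\bits^n\to[-1,1].
\end{equation}
There is a legal oracle against which a learner limited to $Q$ CSQs of
tolerance at least $\tau$ has loss at most $\eps$ with probability at most
$\kappa(Q\tau^{-2}+\Delta^{-2})$.
\end{lemma}
\begin{proof}
The oracle answers $\phi$ by $\ip{\phi}{\bar f}$ if this is legal, and by
$\ip{\phi}{f}$ otherwise. Fix the learner's coins and unlabeled examples. Run
it without a target, answering every $\phi$ by $\ip{\phi}{\bar f}$, and stop it
with output $0$ if it is about to break its resource limits. The resulting
queries $\phi_i$ and output $r$ do not depend on $f$. By~\eqref{eq:reference}
and a union bound, with probability at least
$1-\kappa(Q\tau^{-2}+\Delta^{-2})$,
\[
 \bigl|\ip{\phi_i}{f-\bar f}\bigr|\le\tau\ \text{ for all }i,
 \qquad \bigl|\ip{r}{f-\bar f}\bigr|<\Delta.
\]
For such $f$, the true execution receives the same answers. It obeys the
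resource limits, so our run was not stopped and the true output is $r$. Now
$\ip{r}{f}<\norm{\bar f}_2+\Delta=1-2\eps$, which means $\err(r,f)>\eps$.
\end{proof}

\section{Hiding a gate on random blocks}\label{sec:shuffle}

Let $G:\bits^m\to[0,1]$ have mean $p<1$. Write
\begin{equation}\label{eq:ai}
 q=1-p,\qquad a_i=-\wh G(\{i\})/q,\qquad G^*=\one_{\{G=1\}},
\end{equation}
and note that $|a_i|\le p/q$. The following is a variant
of~\cite[Definition~4.1]{FG26}.

\begin{definition}\label[definition]{def:contact}
The function $G$ has \emph{exact product contact of order $t$} if
\[
 \wh{(1-G)}(S)=q\prod_{i\in S}a_i\qquad\text{whenever }|S|\le t.
\]
For $|S|\le1$ this holds automatically.
\end{definition}

\begin{lemma}\label[lemma]{lem:shuffle}
Suppose $G$ has exact product contact of order $t$, has mean $p=e^{-w+o(w)}$,
and is Boolean at all but $w^{O(1)}$ points. There is $B=e^{w+o(w)}$ such that,
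for every $n\ge Bm$, some random disjunction $F$ of $B$ copies of $G^*$ and some
fixed $\bar f$ satisfy~\eqref{eq:reference} with
\[
 f=2F-1,\qquad \kappa=e^{-tw+o(w)},\qquad \norm{\bar f}_2=o(1).
\]
The estimates are uniform in $n$.
\end{lemma}
\begin{proof}
Let $B$ be the least integer with $q^B\le1/2$. Then $q^B\to1/2$ and
$Bp\to\ln2$. Index $Bm$ of the variables by $[B]\times[m]$; the others are
unused. Choose independent uniform permutations $\pi_1,\ldots,\pi_m$ of $[B]$,
and let block $b$ be $x^{(b)}=(x_{\pi_i(b),i})_{i\in[m]}$. For
$U\subseteq[B]\times[m]$, put $a_U=\prod_{(b,i)\in U}a_i$. Define
\[
 F=\bigvee_{b=1}^B G^*(x^{(b)}),\qquad
 H=\prod_{b=1}^B\bigl(1-G(x^{(b)})\bigr),\qquad
 h=q^B\sum_{|U|\le m^2}a_U\chi_U,\qquad \bar f=1-2h.
\]
The function $h$ does not depend on the permutations, and
\[
 \norm{h-q^B}_2^2\le\prod_{i=1}^m(1+a_i^2)^B-1\le e^{Bmp^2/q^2}-1=o(1).
\]
Hence $\norm{\bar f}_2=o(1)$ and $\norm{H-h}_2\le2$.

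We have $\wh H(U)=\prod_b\wh{(1-G)}(U_b)$, where
$U_b=\{i:(\pi_i(b),i)\in U\}$. Call $U$ \emph{crowded} if $|U|\le m^2$ and some
$U_b$ has more than $t$ elements. By exact product contact,
$\wh H(U)=q^Ba_U=\wh h(U)$ for every uncrowded $U$ with $|U|\le m^2$. Any $t+1$
given variables lie in a common block with probability at most $B^{-t}$, so a
fixed $U$ is crowded with probability at most $m^{2t+2}B^{-t}$.

A set with $|U|>m^2$ meets at least $m$ blocks. The squared Fourier
coefficients of $1-G$ sum to at most $1$, and those of nonempty sets sum to
$\Var G\le p$. Thus
\[
 \sum_{|U|>m^2}\wh H(U)^2\le\binom Bm p^m\le\frac1{m!}.
\]
For $\phi:\bits^n\to[-1,1]$, Cauchy--Schwarz now gives
\[
 \bigl|\ip{\phi}{H-h}\bigr|
 \le2\Bigl(\sum_{U\text{ crowded}}\wh\phi(U)^2\Bigr)^{1/2}+\frac1{\sqrt{m!}}.
\]
By Parseval's identity, the sum in parentheses has expectation at most
$m^{2t+2}B^{-t}$. Finally, $H=1-F$ unless $G$ is fractional on some block, so
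$f-\bar f$ and $-2(H-h)$ differ in $L^1$ by at most $Bw^{O(1)}2^{-m}$. As
$m=w^3$,
\[
 \E_f\ip{\phi}{f-\bar f}^2\le O(m^{2t+2}B^{-t})+e^{-\Omega(w^3)}
 \le e^{-tw+o(w)}.\qedhere
\]
\end{proof}

\section{The gate theorem and the proof of the lower bound}\label{sec:combining}

The next statement, proved in \cref{sec:mixtures,sec:steering,sec:matching},
supplies the gate.

\begin{theorem}[Gates with exact product contact]\label{thm:gate}
Fix a sufficiently large integer $c$. For all large $w$ there is
$G:\bits^m\to[0,1]$ that has exact product contact of order $t=c^2$, has mean
$e^{-w+o(w)}$, and is Boolean at all but $w^{O(1)}$ points, and for which $G^*$
is a monotone DNF with at most $e^{(4c+3)w+o(w)}$ terms.
\end{theorem}

\begin{proof}[Proof of \cref{thm:main} from \cref{thm:gate}]
Fix a large $c$ and take $w=\lfloor c^{-3/2}\ln n\rfloor$. Then $Bm\le n$ for
large $n$, and \cref{lem:shuffle} gives a random monotone DNF with at most
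$s=e^{(4c+4)w+o(w)}$ terms. For all $n$ at least some threshold $n_c$,
\[
 s\le n^{5/\sqrt c},\qquad \kappa\le n^{-\sqrt c/2},\qquad
 \norm{\bar f}_2\le1/c.
\]
Choose the thresholds strictly increasing, and define $\Pi_n$ using the largest
$c$ with $n_c\le n$. This $c$ tends to infinity with $n$, so $s_n=n^{o(1)}$,
$\kappa=n^{-\omega(1)}$, and $\Delta\to1-2\eps>0$. For a successful learner,
\cref{lem:reference} gives
\[
 Q_n\tau_n^{-2}\ge\frac{2}{3\kappa}-\Delta^{-2}=n^{\omega(1)}.
\]
Resources polynomial in $n$ and $s_n$ would give $Q_n\tau_n^{-2}=n^{O(1)}$.
\end{proof}

\section{Cancelling derivatives with positive mixtures}\label{sec:mixtures}

Let $\sigma(y)=1/(1+e^{-cy})$ and $g(y)=e^y\sigma(y)$. For $\theta\in\R$, put
\[
 v_\theta=e^{-\theta}\bigl(g^{(2)}(\theta),\ldots,g^{(t)}(\theta)\bigr)
 \in\R^{t-1}.
\]

\begin{lemma}\label[lemma]{lem:hull}
If $c$ is sufficiently large and $t=c^2$, there is a finite set
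$\Theta\subset\R$ such that the convex hull of $\{v_\theta:\theta\in\Theta\}$
contains the origin in its interior.
\end{lemma}
\begin{proof}
Implied constants in this proof are absolute. Since
$\sigma'=c\sigma(1-\sigma)$, we have $g^{(j)}(y)=e^yP_j(\sigma(y))$, where
\[
 P_0(\xi)=\xi,\qquad P_{j+1}(\xi)=P_j(\xi)+c\,\xi(1-\xi)P_j'(\xi).
\]
By induction, $\deg P_j=j+1$, $P_j(0)=0$, and $P_j(1)=1$.

It suffices to show that each nonzero $b=(b_2,\ldots,b_t)$ has
$b\cdot v_\theta<0$ for some $\theta$. Indeed, by compactness of the unit
sphere, finitely many $\theta$ then serve for all $b$, and the separating
hyperplane theorem gives the lemma. Suppose some $b$ has no such $\theta$. Then
$P=\sum_{j=2}^tb_jP_j$ is a nonzero polynomial with $P(0)=0$ and $P\ge0$ on
$[0,1]$. Scale it so that $\max_{[0,1]}P=1$. Markov's polynomial inequality
gives $|P'|\le K:=2(t+1)^2$ on $[0,1]$.

The $j$th derivative of $g(y)-e^y$ is $e^y(P_j(\sigma(y))-1)$, which decays
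exponentially as $y\to\pm\infty$ for every $j\ge0$. For $j\ge2$, two
integrations by parts show that its integral against $1+2y$ is zero. (This
weight plays the part of the signed density in~\cite[Lemma~6.1]{FG26}.) Thus
\[
 \int_{\R}(1+2y)e^y\bigl(P(\sigma(y))-P(1)\bigr)\,dy=0.
\]
Also $\int_{-\infty}^{1/2}(1+2y)e^y\,dy=0$, since $(2y-1)e^y$ is an
antiderivative. We may therefore delete $P(1)$ from the integrand for $y<1/2$,
which yields
\begin{equation}\label{eq:balance}
\begin{split}
 \int_{-1/2}^{1/2}(1+2y)e^yP(\sigma(y))\,dy
 ={}&-\int_{-\infty}^{-1/2}(1+2y)e^y\bigl(P(\sigma(y))-P(0)\bigr)\,dy\\
 &-\int_{1/2}^{\infty}(1+2y)e^y\bigl(P(\sigma(y))-P(1)\bigr)\,dy.
\end{split}
\end{equation}
Both differences on the right have absolute value at most $Ke^{-c|y|}$, so the
right side is $O(Ke^{-c/2})$.

On the left the integrand is nonnegative. We have $P\ge1/2$ on a subinterval of
$[0,1]$ of length $1/(2K)$. The image $\sigma([-1/4,1/4])$ omits a part of
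$[0,1]$ of length at most $2e^{-c/4}\le1/(4K)$, and $\sigma'\le c/4$. So
$P(\sigma(y))\ge1/2$ on a subinterval of $[-1/4,1/4]$ of length at least
$1/(cK)$. There $(1+2y)e^y\ge1/3$, and hence the left side is at least
$1/(6cK)$. As $K=O(c^4)$, this contradicts~\eqref{eq:balance} for large $c$.
\end{proof}

\section{Moving one Fourier coefficient with a random DNF}\label{sec:steering}

Set $\delta=8/w^2$ and $z(x)=\frac\delta2\sum_{i=1}^m\chi_i(x)$. A \emph{random
term} $T$ contains each of the $m$ variables independently with probability
$1-e^{-\delta}$. We identify a term with its set of variables. It accepts $x$
exactly when it avoids the zeros of $x$. Since $\delta m=8w$ and
$\delta^2m\to0$,
\begin{gather}
 \E_TT(x)=e^{-4w+z(x)},\qquad
 \E_xe^{kz(x)}=\cosh(k\delta/2)^m\to1\quad(k=1,2),\label{eq:term}\\
 \E_T4^{-|T|}=\bigl(1-\tfrac34(1-e^{-\delta})\bigr)^m=O(e^{-6w}).
 \label{eq:second}
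\end{gather}
Let $\cS=\{S\subseteq[m]:2\le|S|\le t\}$.

\begin{lemma}\label[lemma]{lem:steering}
There is $\gamma=e^{-4w+o(w)}$ with the following property. For each $S\in\cS$
and each sign $\pm$, there is a random monotone DNF $A=A^{S,\pm}$, coupled with
a random term $T$, such that $A\le T$ pointwise, the expected number of terms
of $A$ is $O(e^{4cw})$, and
\begin{equation}\label{eq:steering}
 \E\wh A(S')=\pm\gamma\,\one_{\{S'=S\}}\qquad\text{for all }S'\in\cS.
\end{equation}
\end{lemma}
\begin{proof}
We first cancel the expected coefficients of $T$, and then change the weight
given to $T$ so that only one coefficient reappears.

\paragraph{Cancelling all the coefficients.}
For $\theta\in\Theta$, let $A_\theta=T\wedge(C_1\vee\cdots\vee C_J)$. Here each
$C_i$ is the conjunction of $c$ random terms, $J$ is geometric on
$\{0,1,\ldots\}$ with mean $\lambda=e^{c(\theta+4w)}$, and all choices are
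independent. This is a monotone DNF with $J$ terms, and $\lambda=O(e^{4cw})$
because $\Theta$ is finite. Each $C_i$ accepts $x$ with probability
$\rho=e^{c(z(x)-4w)}$, and $\E(1-\rho)^J=1/(1+\lambda\rho)$. Therefore
\[
 \E A_\theta(x)=e^{-4w+z(x)}\sigma(\theta+z(x))
 =e^{-4w}e^{-\theta}g(\theta+z(x)).
\]

Let $|S'|=j\le t$. The fundamental theorem of calculus, applied in each
coordinate of $S'$, gives
\[
 \ip{g(\theta+z)}{\chi_{S'}}=(\delta/2)^j\,\E g^{(j)}(\theta+Z),
\]
where $Z$ is obtained from $z$ by replacing the $\chi_i$, $i\in S'$, with
independent uniform points of $[-1,1]$. We have $\E Z^2\le\delta^2m/4\to0$,
$\E e^{2Z}=O(1)$, and $|g^{(j)}(y)|=O(e^y)$. By uniform integrability,
$\E g^{(j)}(\theta+Z)\to g^{(j)}(\theta)$. The same computation applies to $T$,
with $e^y$ in place of $g(y)$.

So for $A=A_\theta$ or $A=T$, the number $\E\wh A(S')$ depends only on $|S'|$,
and the vector $v(A)=\bigl(e^{4w}(2/\delta)^j\,\E\wh A([j])\bigr)_{j=2}^t$
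satisfies
\[
 v(A_\theta)\to v_\theta,\qquad v(T)\to(1,\ldots,1).
\]
By \cref{lem:hull}, the convex hull of the $v(A_\theta)$ contains a fixed ball
about the origin for all large $w$. It therefore contains $-\beta v(T)$ for
some constant $\beta\in(0,1/2]$. In other words, some distribution $\mu$ on
$\Theta$, depending on $w$, satisfies
\begin{equation}\label{eq:cancel}
 \E_{\theta\sim\mu}\E\wh{A_\theta}(S')+\beta\,\E\wh T(S')=0
 \qquad\text{for all }S'\in\cS.
\end{equation}

\paragraph{Restoring one coefficient.}
We have $\wh T(S')=2^{-|T|}\one_{\{S'\subseteq T\}}$. Let $\E'$ denote
expectation under the law of $T$ reweighted in proportion to $2^{-|T|}$. Under
this law the indicators $T_i=\one_{\{i\in T\}}$ are independent, with mean
$\alpha=(1-e^{-\delta})/(1+e^{-\delta})\sim4/w^2$. Put
\[
 \psi(T)=\sum_{\substack{S\subseteq R\subseteq[m]\\|R|\le t}}
 (-\alpha)^{|R\setminus S|}\prod_{i\in R}\frac{T_i-\alpha}{\alpha(1-\alpha)},
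 \qquad
 M=\Bigl(\frac{m+1}{\alpha(1-\alpha)}\Bigr)^t=e^{o(w)},
\]
so that $|\psi|\le M$. The product over $R$, multiplied by
$\prod_{i\in S'}T_i$, has $\E'$-expectation $\alpha^{|S'\setminus R|}$ if
$R\subseteq S'$ and zero otherwise. For $S'\in\cS$, the binomial theorem gives
\begin{equation}\label{eq:dual}
 \frac{\E[\psi(T)\wh T(S')]}{\E2^{-|T|}}
 =\E'\bigl[\psi(T)\one_{\{S'\subseteq T\}}\bigr]
 =\sum_{S\subseteq R\subseteq S'}(-\alpha)^{|R\setminus S|}
   \alpha^{|S'\setminus R|}
 =\one_{\{S'=S\}}.
\end{equation}

To sample $A$, draw $T$ and toss a fair coin. On heads, let $A=A_\theta$, with
this $T$ and with $\theta\sim\mu$. On tails, let $A=T$ with probability
$\beta(1\pm\psi(T)/M)$, and let $A=0$ otherwise. By \eqref{eq:cancel}
and~\eqref{eq:dual}, identity~\eqref{eq:steering} holds with
$\gamma=\beta\,\E2^{-|T|}/(2M)$. This is $e^{-4w+o(w)}$, since
$\E2^{-|T|}=\E_x\E_TT(x)\sim e^{-4w}$ by~\eqref{eq:term}.
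\end{proof}

\section{Matching the moments by a fixed point}\label{sec:matching}

\begin{proof}[Proof of \cref{thm:gate}]
Let $N=\lceil e^{3w}\rceil$ and $d=|\cS|=w^{O(1)}$. Note that
$\gamma N=e^{-w+o(w)}$.

\paragraph{Sampling the formulas.}
For each $S\in\cS$ and each sign, independently draw a list
$A^{S,\pm}_1,\ldots,A^{S,\pm}_N$ of independent copies of $A^{S,\pm}$. Let
$Y(x)$ count those of the $2dN$ formulas that accept $x$. Each formula is
dominated by its own random term, so by~\eqref{eq:term} and
\cref{lem:steering} the bounds
\begin{equation}\label{eq:counts}
 \E_xY\le e^{-w+o(w)},\qquad
 \E_xY(Y-1)\le e^{-2w+o(w)},\qquad
 \text{total number of terms}\le e^{(4c+3)w+o(w)}
\end{equation}
hold in expectation over the lists. Domination also gives
$|\wh A(S')|\le2^{-|T|}$. Hence, by \eqref{eq:second} and Doob's inequality,
for each list $A_1,\ldots,A_N$ and each $S'\in\cS\cup\{\varnothing\}$ the bound
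\begin{equation}\label{eq:prefix}
 \max_{k\le N}\Bigl|\sum_{i\le k}
   \bigl(\wh{A_i}(S')-\E\wh{A_i}(S')\bigr)\Bigr|^2\le e^{-3w+o(w)}
\end{equation}
holds in expectation too. These bounds concern only $w^{O(1)}$ nonnegative
random variables, so in some outcome each is at most $w^{O(1)}$ times its mean.
Fix such an outcome; it satisfies \eqref{eq:counts} and~\eqref{eq:prefix}.
Subtracting consecutive partial sums with $S'=\varnothing$ shows that each
single formula has mean at most $e^{-3w/2+o(w)}$.

\paragraph{Switching the formulas on continuously.}
Let $\val(x)\in\{0,\ldots,2^m-1\}$ be the integer with binary digits $x$. For
$y\in\R$, let $\ell_y(x)$ be the point of $[0,1]$ nearest to
$\val(x)+1-2^m(1-y)$. Then $\ell_y$ is continuous in $y$, is identically $0$
for $y\le0$ and identically $1$ for $y\ge1$, and is fractional at no more than
one point. The set $\{\ell_y=1\}$ is empty or has the form $\{\val\ge k\}$ with
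$0\le k<2^m$. It has a monotone DNF with at most $m+1$ terms: one consists of
the $1$-digits of $k$, and each other consists of a $0$-digit of $k$ together
with all more significant $1$-digits.

For $u\in[-1,1]^{\cS}$, let $G_u$ be the pointwise maximum of the $2dN$
\emph{pieces}
\[
 A_i^{S,\pm}\cdot\ell_{N(1\pm u_S)/2-i+1}.
\]
Thus the list $(S,\pm)$ contributes its first $\lfloor N(1\pm u_S)/2\rfloor$
formulas in full and at most one more in part. The function $G_u$ depends
continuously on $u$ and is Boolean at all but $2d$ points. It equals $1$
exactly where some piece does, so $G_u^*$ is a monotone DNF with at most
$(m+1)e^{(4c+3)w+o(w)}$ terms.

\paragraph{Solving for the proportions.}
The sum of the pieces exceeds their maximum by at most $Y(Y-1)$, and the at
most $2d$ partial pieces have total mean at most $e^{-3w/2+o(w)}$. So $G_u$ is
within $e^{-3w/2+o(w)}$ in $L^1$ of the sum of the full pieces. This error is
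$o(\gamma N)$, and so is the total sampling error from~\eqref{eq:prefix} over
the $2d$ lists. By~\eqref{eq:steering},
\begin{equation}\label{eq:diagonal}
 \wh{G_u}(S)=\gamma N\bigl(u_S+o(1)\bigr)
 \qquad\text{uniformly in $u$ and }S\in\cS.
\end{equation}
There are at least $N-1$ full pieces, and $\E\wh A(\varnothing)\ge\gamma$ for
each of our distributions, by \eqref{eq:steering} and $A\ge0$. The same
estimates with $S'=\varnothing$ therefore show that the mean $p$ of $G_u$ is at
least $(1-o(1))\gamma N$. Since also $p\le\E_xY$, we have $p=e^{-w+o(w)}$
uniformly in $u$.

Define $q$ and the $a_i$ from $G_u$ as in~\eqref{eq:ai}, and put
\[
 D_S(u)=\frac1{\gamma N}\Bigl(\wh{G_u}(S)+q\prod_{i\in S}a_i\Bigr),
 \qquad S\in\cS.
\]
As $|S|\ge2$, the product is $O(p^2)=o(\gamma N)$. Thus~\eqref{eq:diagonal}
gives $D_S(u)=u_S+o(1)$ uniformly. For large $w$, the continuous map
$u\mapsto u-D(u)$ sends $[-1,1]^{\cS}$ into itself, and Brouwer's theorem gives
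a point $u$ with $D(u)=0$. At this point
\[
 \wh{(1-G_u)}(S)=-\wh{G_u}(S)=q\prod_{i\in S}a_i
 \qquad\text{for all }S\in\cS.
\]
So $G=G_u$ has exact product contact of order $t$, and the other required
properties were established above for every $u$.
\end{proof}

\end{document}
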